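\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{The weakest noise that can trivialize a least-square landscape on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much noise is needed to leave $\|A{\bf x}-{\bf b}\|^2$ with only two stationary points on the sphere ${\bf x}^2=N$, when $A$ is any matrix of rank $N$ whose singular values have spread $\Delta>0$. For ${\bf b}$ with i.i.d.\ centred normal entries of variance $\sigma^2$, independent of $A$, we prove that the threshold satisfies $\pi^2N\sigma^2/(8\Delta^2)\ge \ln N-\frac12\ln\ln N-O(1)$ in probability as $N\to\infty$. Equally spaced singular values attain this bound up to the $O(1)$ term. Thus the scale $\sigma^2\sim N^{-1/3}$ found by Fyodorov and Tublin for Gaussian $A$ can be lowered, at the same spread, to the order $\ln N/N$ and no further. For arbitrary ${\bf b}$ we obtain the asymptotically sharp necessary condition $\|{\bf b}\|\ge2\Delta/\pi$.
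\end{abstract}

\section{Introduction}

Each column of the Oblique Procrustes Problem \cite{Browne} is found by minimizing the loss function
\begin{equation}\label{loss}
H({\bf x})=\tfrac12\|A{\bf x}-{\bf b}\|^2,\qquad {\bf x}\in\mathbb R^N,\quad {\bf x}^2=N,
\end{equation}
where $A$ is an $M\times N$ matrix, $M\ge N$. The number $\cN$ of stationary points of $H$ is at least two, and the landscape is called \emph{trivial} if $\cN=2$. We consider the following

\medskip\noindent
{\sf Extremal Trivialization Problem}: {\it Among all matrices $A$ with a given spread of singular values, find the weakest noise ${\bf b}$ that can make the landscape trivial.}
\medskip

Throughout, $A$ has singular values $0<a_1\le\dots\le a_N$, and its spread is $\Delta=a_N-a_1>0$. This is the natural unit for the noise: multiplying $A$ and ${\bf b}$ by a constant does not change $\cN$, and for $\Delta=0$ the loss is an affine function on the sphere. Let $b_1,\dots,b_N$ be the components of ${\bf b}$ along the left singular vectors. With a Lagrange multiplier $\lambda$, stationarity reads $(A^TA-\lambda)\,{\bf x}=A^T{\bf b}$. If no $b_i$ vanishes, the stationary points correspond one to one to the real solutions of
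\begin{equation}\label{sec}
S(\lambda):=\sum_{i=1}^N\frac{a_i^2b_i^2}{(\lambda-a_i^2)^2}=N,
\end{equation}
see \cite{Browne,Gander}.

Fyodorov and Tublin \cite{FT1,FT2} studied the case where $A$ has i.i.d.\ centred normal entries of variance $1/N$, $M/N\to\mu>1$, and ${\bf b}$ is an independent Gaussian noise of variance $\sigma^2$. Then $\Delta\to2$. By the Kac--Rice method they found that $\EE\,\cN$ is of order $N$ for $\sigma^2\sim1/N$, and drops to $2$ only beyond the scale $\sigma^2\sim N^{-1/3}$. This gradual trivialization was first described, for a GOE matrix, in \cite{FLD}. Trivialization has since been proved for spherical spin glasses in an external field \cite{BCNS,HS} and for non-convex empirical risks \cite{MS}. Each of these works starts from a prescribed random ensemble. We know of no earlier result on the best threshold over all matrices.

The closest extremal results come from the polarization problem. Ambrus, Ball and Erd\'elyi \cite{ABE} proved that for any $n$ points $z_j$ of the unit circle there is a point $z$ of the circle with $\sum_j|z-z_j|^{-2}\le n^2/4$, equal spacing being extremal. A version with deterministic weights, in every dimension, was recently proved in \cite{GOP}. For Eq.~(\ref{sec}) such inequalities detect only the scale $\sigma^2\sim\Delta^2/N$. The true answer is larger by a logarithm, because it is set by rare fluctuations of the weights $b_i^2$.

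Our goal is to find this answer, with its leading constant and its second-order term. Except in Theorem~\ref{thm:det}, we take ${\bf b}=\sigma\boldsymbol\xi$ with $\boldsymbol\xi$ standard normal, so that $b_i=\sigma\xi_i$ with i.i.d.\ standard normal $\xi_i$. The matrix $A=A_N$ is deterministic unless stated otherwise. The letters $c,C$ denote positive constants that may change from line to line; they are absolute except in Section~\ref{sec:mp}.

\section{Qualitative considerations and the main results}

The function $S$ is strictly convex between consecutive poles. So Eq.~(\ref{sec}) has at most two solutions in each gap of the spectrum, and exactly two outside $[a_1^2,a_N^2]$. Since $S$ is proportional to $\sigma^2$, almost every $\boldsymbol\xi$ has a threshold $\sigma_c$ such that the landscape is trivial precisely for $\sigma>\sigma_c$.

In the regime $\sigma^2\sim1/N$, the density of Lagrange multipliers found in \cite{FT1} can be rewritten as
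\[
2p_{MP}(\lambda)\exp\Big(-\frac{\pi^2}{8}N\sigma^2q^2(\sqrt\lambda)\Big),
\]
where $p_{MP}$ is the Marchenko--Pastur density and $q(t)=2t\,p_{MP}(t^2)$ is the density of singular values. Stationary points therefore survive longest where $q$ is smallest. On an interval of length $\Delta$ the best one can hope for is $q=1/\Delta$, which suggests the parameter $\Lambda$ in
\begin{equation}\label{par}
\Lambda=\frac{\pi^2N\sigma^2}{8\Delta^2},\qquad \nu=\nu(N,\Lambda)=\frac{N}{\sqrt\Lambda}\,e^{-\Lambda}.
\end{equation}
This reasoning is only a guide. Whether a gap contains solutions depends on about $\Lambda$ singular values around it, and a general matrix may arrange these in clusters or in patterns on several scales. Our main result says that no arrangement helps.

\begin{theorem}\label{thm:low}
Let $A_N$ be any matrices of rank $N$ with $\Delta>0$, and let $\sigma=\sigma_N$ be such that $\Lambda\to\infty$ and $\nu\to\infty$. Then $\PP(\cN\ge4)\to1$. If moreover $a_{i+1}-a_i\le\Lambda^{10}\Delta/N$ for all $i$, then $\PP(\cN\ge c\nu)\to1$.
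\end{theorem}

The second statement needs some restriction on the gaps, since a matrix with only two distinct singular values has $\cN\le4$ almost surely. Both statements are sharp.

\begin{theorem}\label{thm:up}
Let $a_i=a_1+(i-1)\Delta/(N-1)$. If $\Lambda\to\infty$ and $\Lambda\le2\ln N$, then $\EE\,\cN\le2+C\nu+o(1)$.
\end{theorem}

For comparison, the Gaussian matrix has $\lim_N\EE\,\cN/N$ of order $\Lambda^{-3/2}$ at large $\Lambda$ \cite{FT1}.

Let $\Lambda_c$ be the value of $\Lambda$ at $\sigma=\sigma_c$. For $\Lambda=\ln N-\frac12\ln\ln N\pm\omega$ with slowly growing $\omega$ we have $\nu\sim e^{\mp\omega}$. The two theorems therefore give the optimal threshold.

\begin{corollary}\label{cor:thr}
Let $\omega_N\to\infty$, however slowly. Uniformly over all matrices of rank $N$ with $\Delta>0$,
\begin{equation}\label{thr}
\PP\big(\Lambda_c\ge\ln N-\tfrac12\ln\ln N-\omega_N\big)\to1 .
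\end{equation}
For equally spaced singular values, $\Lambda_c-\ln N+\frac12\ln\ln N$ is bounded in probability.
\end{corollary}

By conditioning, (\ref{thr}) also holds for any random $A$ of this kind that is independent of $\boldsymbol\xi$. At the spread $\Delta=2$ of the Gaussian matrix, the least possible threshold is $\sigma_c^2\sim32\ln N/(\pi^2N)$. One can come arbitrarily close to this order without changing the limiting spectrum, but one cannot reach it.

\begin{theorem}\label{thm:mp}
Let $M/N\to\mu>1$.

(a) If the spectral distribution of $A^TA$ converges weakly to the Marchenko--Pastur law, then $N\sigma_c^2/\ln N\to\infty$ in probability.

(b) Let $A$ be the Gaussian matrix of \cite{FT1} and let $\omega_N\to\infty$. There is a matrix $\tilde A$, depending only on $A$, such that $\|\tilde A-A\|_{op}\to0$ in probability and $\sigma_c^2(\tilde A)\le\omega_N\ln N/N$ with probability tending to one.
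\end{theorem}

Finally, the logarithm disappears if ${\bf b}$ may be chosen together with $A$.

\begin{theorem}\label{thm:det}
Let $A$ have rank $N$ and spread $\Delta>0$, and let ${\bf b}$ be any vector. If the landscape is trivial, then
\begin{equation}\label{det}
\|{\bf b}\|\ \ge\ \frac1{\sqrt N}\sum_{i=1}^N|b_i|\ \ge\ \frac{2\Delta}{\pi}.
\end{equation}
For equally spaced singular values there are trivial landscapes with $\|{\bf b}\|=(2/\pi+o(1))\Delta$ as $N\to\infty$.
\end{theorem}

Since $\|\sigma\boldsymbol\xi\|^2$ restricted to the range of $A$ is about $N\sigma^2$, Gaussian noise needs asymptotically $2\ln N$ times the power of the best deterministic vector.

\subsection{Asymptotic analysis for an arbitrary matrix}

We first measure the singular values in units of their mean spacing. The probability that $S<N$ at a given point is then governed by their logarithmic potential. A maximum principle shows that this probability is large enough on a substantial set, and that the spectrum has no holes near most of that set. The second property makes a second-moment argument work with the loss of a constant factor only.

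\subsubsection{Microscopic scale: reduction to a periodic problem}\label{sec:red}

Let $\cS\subset\mathbb R$ be an $N$-periodic multiset with $N$ points per period. Attach an independent standard normal variable $\xi_s$ to every point of $\cS$, and put
\[
F(x)=\sum_{s\in\cS}\frac{\xi_s^2}{(x-s)^2}.
\]

\begin{proposition}\label{prop}
Let $L\to\infty$ and $\nu(N,L)\to\infty$, and put $\eps=\pi^2/(2L)$. For any sequence of such multisets, with probability tending to one there are at least $c\,\nu(N,L)$ points of $[0,N]$, at mutual distances at least $2L^{10}$, where $F\le\eps(1+1/L)$.
\end{proposition}

Note that the assumptions force $L\le\ln N$ for large $N$.

\begin{proof}[Proof of Theorem~\ref{thm:low}]
We prove a local version, which will be needed in Section~\ref{sec:mp}. Fix $\kappa>0$. Let $U\subset[a_1,a_N]$ be an interval of length $D$ containing at most $n$ singular values, where $\kappa N\le n\le N$. We claim that
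\begin{equation}\label{local}
\Lambda_U:=\frac{\pi^2n^2\sigma^2}{8ND^2}\to\infty,\quad \nu(n,\Lambda_U)\to\infty
\quad\Longrightarrow\quad\PP(\cN\ge4)\to1 .
\end{equation}
Remove a piece of length $DN^{-1/3}$ from each end of $U$, call the rest $U'$, and put $h=|U'|/n$. Let $t\mapsto x$ be the increasing affine map taking $U'$ onto $[0,n]$. Take the images of the singular values in $U$, complete them arbitrarily to $n$ points, and extend $n$-periodically to get $\cS$. The original points keep their variables $\xi_i$.

We have $2a_i/|t^2-a_i^2|\le|t-a_i|^{-1}+(t+a_i)^{-1}$. For $t\in U'$ the second term is at most $N^{1/3}/D$, and so is the first if $a_i\notin U$. On the event $\sum_{i\le N}\xi_i^2\le4N$, whose probability tends to one, the triangle inequality in $\ell^2$ gives
\[
\frac{2h}{\sigma}\sqrt{S(t^2)}\le\sqrt{F(x)}+O(N^{-1/6}),
\qquad\text{while}\qquad
\frac{2h}{\sigma}\sqrt N=\frac{\pi(1-2N^{-1/3})}{\sqrt{2\Lambda_U}} .
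\]
Apply Proposition~\ref{prop} with period $n$ and $L=\Lambda_U+2$. At the points it provides, $F\le\pi^2/(2\Lambda_U+2)$. Since $\Lambda_U\le\ln N$, it follows that $S(t^2)<N$ there. Every gap containing such a point carries two solutions of Eq.~(\ref{sec}), which proves (\ref{local}).

Now take $U=[a_1,a_N]$ and $n=N$, so that $\Lambda_U=\Lambda$. The points $t$ are at mutual distances at least $2L^{10}h>\Lambda^{10}\Delta/N$. Under the additional assumption of the theorem they lie in different gaps.
\end{proof}

The next three subsections prove Proposition~\ref{prop}. In them $L$ is large and
\[
\eps=\frac{\pi^2}{2L},\qquad y_0=\frac{2L}{\pi}.
\]

\subsubsection{Large deviations at a single point}

\begin{lemma}\label{lem:tilt}
Let $Y=\frac12\sum_sc_s\xi_s^2$, where $c_s\ge0$ and $0<\sum_s c_s<\infty$. Put
\[
w_s=\frac{c_s}{1+c_s},\qquad V=\sum_sw_s^2,\qquad Z=\EE e^{-Y}=\prod_s(1+c_s)^{-1/2},
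\]
and $d\QQ=Z^{-1}e^{-Y}d\PP$. Then for every real $u$
\begin{equation}\label{tiltup}
\QQ(u\le Y\le u+1)\le CV^{-1/2},\qquad\PP(Y\le u)\le CZe^uV^{-1/2},
\end{equation}
and for $u=\frac12\sum_sw_s$
\begin{equation}\label{tiltlow}
\PP(Y\le u)\ge cZe^u(1+V)^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Under $\QQ$ the $\xi_s$ are independent normals of variances $(1+c_s)^{-1}$. So $Y$ has the law of $\frac12\sum w_s\zeta_s^2$ with standard normal $\zeta_s$, and its variance is $V/2$. Since $\sum w_s^3\le V$, the Berry--Esseen theorem shows that its distribution function is within $CV^{-1/2}$ of the normal one with the same mean and variance. Together with $\PP(Y\le u)=Z\,\EE_\QQ[e^Y;Y\le u]$ this gives (\ref{tiltup}).

Now let $u=\EE_\QQ Y$. For a large constant $C_0$ and all large enough $V$, the same approximation gives $\QQ(u-C_0\le Y\le u)\ge cV^{-1/2}$, and hence (\ref{tiltlow}). For bounded $V$, note that the fourth central moment of $Y$ is at most $15$ times its squared variance. By H\"older's inequality this implies $\QQ(Y\le u)\ge1/60$. Chebyshev's inequality then gives $\QQ(u-C\le Y\le u)\ge1/120$.
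\end{proof}

Define
\[
K_y(x)=\frac12\sum_{s\in\cS}\ln\Big(1+\frac{y^2}{(x-s)^2}\Big),\qquad
I(x)=\sup_{y\ge0}\Big[K_y(x)-\frac{\eps y^2}{2}\Big],
\]
with $I=\infty$ on $\cS$. Off $\cS$, the supremum is attained at the positive solution $y=v(x)$ of
\begin{equation}\label{v}
\sum_{s}\frac1{(x-s)^2+v^2}=\eps ,
\end{equation}
or at $v(x)=0$ if there is none. Eq.~(\ref{v}) defines a continuous function $v$ on $\mathbb R$, familiar from Biane's description of free convolution with the semicircle law \cite{Biane}. We claim that
\begin{equation}\label{one}
p(x):=\PP\big(F(x)\le\eps\big)\ \ge\ c\,e^{-I(x)}\big(1+I(x)\big)^{-1/2}.
\end{equation}
If $v>0$, take $c_s=v^2/(x-s)^2$ in (\ref{tiltlow}). Then $Y=v^2F(x)/2$, $u=\eps v^2/2$ and $Ze^u=e^{-I}$. Moreover $I=\frac12\sum_s(-\ln(1-w_s)-w_s)\ge V/4$, and (\ref{one}) follows. If $v=0$, then $\EE F(x)\le\eps$, and the fourth-moment argument above gives $p(x)\ge1/60$.

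\subsubsection{The maximum principle: many favourable points}

Write $\av{f}$ for the mean of an $N$-periodic function over a period. The \emph{density} of a periodic set is the mean of its indicator. Let $P_y$ denote the Poisson kernel $y/(\pi(x^2+y^2))$ and also convolution with it, and put $P=P_{y_0}$. As kernels, $P_y\le2P$ for $y_0/2\le y\le2y_0$; in particular $P^2\le2P$.

Let $s_1,\dots,s_N$ be the points of one period, and introduce the potential
\[
g(z)=\sum_{j=1}^N\ln\big|1-e^{2\pi i(z-s_j)/N}\big| .
\]
Then $g(x+iy)=P_yg(x)$, and the product formula for the sine gives $K_y=P_yg-g+\pi y$. Put
\[
J=I-L,\qquad\tau=v/y_0,\qquad k=Pg-g=K_{y_0}-2L,
\]
\[
R=L\min\{(\tau-1)^2,\tfrac14\},\qquad J_-=\max(-J,0).
\]
Since $\pi y-\eps y^2/2=L-L(y/y_0-1)^2$, we have
\begin{equation}\label{J}
J(x)+L(\tau(x)-1)^2=P_{v(x)}g(x)-g(x).
\end{equation}
At a maximum of $g$ the right-hand side is not positive, so $I\le L$ there. This choice of a point goes back to the second proof in \cite{ABE}. One point is not enough for us, and we shall maximize a perturbation of $g$ instead.

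\begin{lemma}\label{lem:ker}
Let $\phi$ be periodic and locally integrable, and let $f=\phi-P\phi$. Then $|\partial_yP_y\phi|\le Cy_0^{-1}P_y|f|$ for $y\ge y_0/2$.
\end{lemma}

\begin{proof}
We have $P_y\phi=\sum_{j=0}^{n-1}P_{y+jy_0}f+P_{y+ny_0}\phi$. Compare the sum with an integral and use $|\partial_y^2P_y(x)|\le C|x+iy|^{-3}$. This gives, uniformly in $n$,
\[
\sum_{j=0}^{n-1}\partial_yP_{y+jy_0}(x)=\frac{P_{y+ny_0}(x)-P_y(x)}{y_0}+O\Big(\frac1{x^2+y^2}\Big).
\]
The error term is at most $CP_y(x)/y_0$. As $n\to\infty$, we have $P_{y+ny_0}f\to\av f=0$ and $\partial_yP_{y+ny_0}\phi\to0$.
\end{proof}

The next lemma is the main step. It bounds two measures of the irregularity of $\cS$ by the average amount by which $I$ falls below $L$.

\begin{lemma}\label{lem:stab}
There is an absolute constant $\eta>0$ such that, if $J\ge-\eta L$ everywhere, then
\begin{equation}\label{stab}
\av R+\av{|k|}\le C\av{J_-}.
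\end{equation}
Moreover, $J\le k+CR$ wherever $|\tau-1|\le1/2$.
\end{lemma}

\begin{proof}
Define the continuous periodic functions
\[
f=J_-+PJ_--\eta R+\tfrac\eta2PR,\qquad f_0=f-\av f,\qquad\phi=\sum_{j\ge0}P^jf_0 .
\]
The series converges uniformly because $\av{f_0}=0$. We have $\phi-P\phi=f_0$ and $\|f_0\|_\infty\le3\eta L$.

Let $x$ be a point where the upper semicontinuous periodic function $g-\phi$ is largest, and evaluate everything at $x$. Then $x\notin\cS$ and $P_vg-g\le P_v\phi-\phi$. By (\ref{J}),
\begin{equation}\label{contact}
J+L(\tau-1)^2+f_0\le(P_v-P)\phi .
\end{equation}
If $|\tau-1|\le1/2$, Lemma~\ref{lem:ker} bounds the right-hand side by
\[
C|\tau-1|\,P|f_0|\le\tfrac L2(\tau-1)^2+\tfrac CL(P|f_0|)^2\le\tfrac L2(\tau-1)^2+C\eta P|f_0| .
\]
If $|\tau-1|>1/2$, it gives the bound $C|\tau-1|\,\|f_0\|_\infty\le C\eta L(\tau-1)^2$. Here, for $\tau<1/2$, we first write $(P_v-P)\phi=P_vf_0+(P_{v+y_0}-P)\phi$. Fix $\eta\le1/2$ so small that $C\eta\le1/4$ in both bounds. In either case (\ref{contact}) and $P^2\le2P$ yield
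\[
J+\tfrac L2(\tau-1)^2+f-\av f\le\tfrac14P|f_0|\le\tfrac14|\av f|+\tfrac34PJ_-+\tfrac\eta2PR .
\]
The left-hand side is at least $PJ_-+\frac\eta2PR-\av f$, because $J+J_-\ge0$ and $\eta R\le\frac L2(\tau-1)^2$. Hence $-\av f\le\frac14|\av f|$, that is, $\av f\ge0$. Since $\av f=2\av{J_-}-\frac\eta2\av R$, we get $\av R\le4\av{J_-}/\eta$.

Now let $x\notin\cS$ be arbitrary and put $\Psi(y)=K_y(x)-\eps y^2/2$, so that $J-k=\Psi(v)-\Psi(y_0)$. If $v>0$, then by (\ref{v}) the sum $\sum_s((x-s)^2+y^2)^{-1}$ lies between $\eps$ and $\eps v^2/y^2$. Thus $|\Psi'(y)|\le\eps|v^2-y^2|/y$, and $J-k\le CR$ when $|\tau-1|\le1/2$. For the other values of $\tau$ we have $k\ge-2L=-8R$. So $k_-\le J_-+CR$ everywhere. Finally $\av k=0$, whence $\av{|k|}=2\av{k_-}\le C\av{J_-}$.
\end{proof}

\begin{lemma}\label{lem:good}
Suppose that $J\ge-2L^{1/3}$ everywhere. There are $\theta\in[0,2L^{1/3}]$ and a periodic set $G$ of density at least $\frac18(1+\theta)^{-2}$ such that every $x\in G$ satisfies
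\begin{equation}\label{good1}
I(x)\le L-\theta+C,\qquad|\tau(x)-1|\le\tfrac12,
\end{equation}
\begin{equation}\label{good2}
\#\big(\cS\cap[x-r,x+r]\big)\ge cr\qquad\text{for }\ r_0\le r\le y_0 .
\end{equation}
Here $r_0=C_1(1+\theta)^2$, and $C_1\ge1$ is an absolute constant.
\end{lemma}

\begin{proof}
Put $m=\av{J_-}$. We first find $\theta$ such that
\begin{equation}\label{level}
\{J\le C-\theta\}\quad\text{has density at least}\quad\frac{1+m}{4(1+\theta)^2}.
\end{equation}
If $m\le1$, then (\ref{stab}) gives $R+|k|\le C$ on a set of density at least $1/2$. On this set $|\tau-1|\le1/2$ and $J\le C$, so $\theta=0$ works. If $m>1$, note that the densities of the sets $\{J<-\theta\}$, $\theta=0,1,2,\dots$, add up to at least $m$. One of them is therefore at least $m/(2(1+\theta)^2)$, and this $\theta$ is necessarily at most $2L^{1/3}$.

Fix a smooth $\chi\ge0$ with support in $[-1,1]$ and integral one, and let $\chi_r=r^{-1}\chi(\cdot/r)$. Differentiating $K_y=P_yg-g+\pi y$ gives $\partial_yP_yg(x)=\pi\big(\sum_sP_y(x-s)-1\big)$. Convolve this with $\chi_r$, substitute $g=Pg-k$, and let $y\downarrow0$:
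\[
\pi\Big(\sum_s\chi_r(\cdot-s)-1\Big)=\chi_r*\partial_yP_yg\big|_{y=y_0}+(|\partial_x|\chi_r)*k .
\]
Here $|\partial_x|\chi$ is the Hilbert transform of $\chi'$. It is bounded and $O(x^{-2})$, so $|\partial_x|\chi_r$ has $L^1$ norm $C/r$. By Lemma~\ref{lem:ker} with $\phi=g$, and by (\ref{stab}),
\[
\Big\langle\Big|\sum_s\chi_r(\cdot-s)-1\Big|\Big\rangle\le\frac{Cm}{r}\qquad\text{for }r\le y_0 .
\]

Remove from the set (\ref{level}) all $x$ such that $\sum_s\chi_r(x-s)<1/2$ for some $r=2^jr_0\le y_0$, $j\ge0$. They have density at most $Cm/r_0$. Remove also all $x$ with $|\tau-1|>1/2$. By (\ref{stab}) they have density at most $Cm/L$. Since $(1+\theta)^2=o(L)$, for large $C_1$ we have removed at most half of the density stated in (\ref{level}). The remaining set satisfies (\ref{good1}) and (\ref{good2}).
\end{proof}

\subsubsection{Counting in independent blocks}

\begin{proof}[Proof of Proposition~\ref{prop}]
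Write $\nu=\nu(N,L)$ and $\ell=\lceil L^{10}\rceil$.

\emph{Step 1: reduction to single blocks.} Consider the blocks $B_j=[j\ell,(j+1)\ell)$ contained in $[0,N]$. Let $B_j^+=[(j-1)\ell,(j+2)\ell)$. The points outside $B_j^+$ contribute to $F$ on $B_j$ at most
\[
\Xi_j=\sum_{s\notin B_j^+}\frac{\xi_s^2}{{\rm dist}(s,B_j)^2}.
\]
By periodicity,
\[
\sum_j\EE\,\Xi_j\le\frac4\ell\int_0^N\sum_{|s-x|\ge\ell}\frac{dx}{(x-s)^2}=\frac{8N}{\ell^2}.
\]
Call $B_j$ \emph{admissible} if $\EE\,\Xi_j\le L^{-5}$. The admissible blocks cover $[0,N]$ up to a set of length at most $9NL^{-5}$. We claim that it suffices to prove
\begin{equation}\label{goal}
\sum_{j\ \rm admissible}\PP\big(F(x)\le\eps\text{ for some }x\in B_j\big)\ge c\nu .
\end{equation}

Indeed, keep one residue class of $j$ modulo $3$ that carries at least a third of this sum. Let $E_j$ be the event that $\sum_{s\in B_j^+}\xi_s^2/(x-s)^2\le\eps$ for some $x\in B_j$. These events are independent and contain those in (\ref{goal}). By Chebyshev's inequality, with probability tending to one at least $\frac12\sum_j\PP(E_j)\ge c\nu$ of them occur. Moreover $\Xi_j$ is independent of $E_j$, and $\PP(\Xi_j>\eps/L)\le CL^{-3}$. So the expected number of $j$ for which $E_j$ occurs and $\Xi_j>\eps/L$ is $o(\sum_j\PP(E_j))$. Each remaining occurrence gives a point with $F\le\eps(1+1/L)$, and these points are at least $2\ell$ apart.

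\emph{Step 2: points where $I$ is very small.} Call a cell $[i,i+1)\subset[0,N]$, $i\in\mathbb Z$, \emph{deep} if it contains a point with $I<L-L^{1/3}$. Passing to subsequences, we may assume that one of the following two cases holds for all $N$.

Suppose that there are at least $NL^{-3}$ deep cells. Then at least $NL^{-3}/(2\ell)$ admissible blocks contain one. By (\ref{one}), the sum in (\ref{goal}) is at least $c\nu L^{-13}e^{L^{1/3}}\ge\nu$, and we are done.

Suppose that there are fewer. Add $\lceil L\rceil$ points at the centre of every deep cell, periodically and with new independent variables. This increases both $F$ and $I$. In a deep cell we now have $K_{y_0}\ge2L$, hence $I\ge L$. A period now contains $\beta N$ points, where $1\le\beta\le1+2L^{-2}$. Dilate the line by $\beta$, and replace $N,L,\eps$ by $\beta N,\beta^2L,\eps/\beta^2$. The dilation preserves $F/\eps$ and $I$, and $\nu$ changes by a factor $1+o(1)$. The proposition for the new data implies the proposition for the old ones. We may therefore assume that $J\ge-2L^{1/3}$ everywhere, and it remains to prove (\ref{goal}) in that case.

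\emph{Step 3: two points.} Take $G,\theta,r_0$ from Lemma~\ref{lem:good}, and note that $r_0=o(y_0)$. Let $x,x'\in G$ with $|x-x'|\ge20r_0$, and put $d=\min(|x-x'|,y_0)$. Let
\[
c_s=\frac{v(x)^2}{(x-s)^2},\qquad c_s'=\frac{v(x')^2}{(x'-s)^2}.
\]
Apply (\ref{tiltup}) with coefficients $(c_s+c_s')/2$ and $u=\eps(v(x)^2+v(x')^2)/4$. By (\ref{good1}), and (\ref{good2}) at $r=y_0$, we have $V\ge cL$. Hence
\[
\PP\big(F(x)\le\eps,\,F(x')\le\eps\big)\le\frac C{\sqrt L}\,e^{-(I(x)+I(x'))/2}
\prod_s\Bigg(\frac{2\sqrt{(1+c_s)(1+c_s')}}{2+c_s+c_s'}\Bigg)^{1/2}.
\]
Every factor of the product is at most one. If $|s-x|\le d/20$, then $1+c_s\ge100y_0^2/d^2$ and $1+c_s'\le4y_0^2/d^2$, so the factor is at most $(5/13)^{1/2}$. By (\ref{good2}) there are at least $cd$ such points $s$. Using (\ref{one}) and $I\le2L$ on $G$, we obtain
\begin{equation}\label{two}
\PP\big(F(x)\le\eps,\,F(x')\le\eps\big)\le C\big(p(x)+p(x')\big)e^{-cd}.
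\end{equation}

\emph{Step 4: second moment.} Let $X_j$ be a maximal $20r_0$-separated subset of $G\cap B_j$. It has at least $|G\cap B_j|/(40r_0)$ points. Let $n_j$ be the number of $x\in X_j$ with $F(x)\le\eps$. By (\ref{two}),
\[
\EE n_j^2\le\Big(1+C\sum_{i=1}^{\ell}e^{-c\min(i,y_0)}\Big)\EE n_j\le C\,\EE n_j .
\]
The Cauchy--Schwarz inequality, (\ref{one}) and (\ref{good1}) now give
\[
\PP(n_j>0)\ge c\,\EE n_j\ge c\,\frac{|G\cap B_j|}{r_0}\,\frac{e^{\theta-L}}{\sqrt L}.
\]
The density of $G$ is much larger than $L^{-5}$, so the admissible blocks contain at least half of $G\cap[0,N]$. The sum in (\ref{goal}) is therefore at least $c\nu e^\theta(1+\theta)^{-4}\ge c\nu$.
\end{proof}

\subsection{Equally spaced singular values}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Put $h=\Delta/(N-1)$ and $L=\Lambda-1$, and define $\eps$ and $y_0$ from $L$ as before. If Eq.~(\ref{sec}) has a solution $\lambda=t^2$ with $a_j<t<a_{j+1}$, then
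\begin{equation}\label{lat}
\sum_{i=1}^N\Big(\frac{2a_i}{t+a_i}\Big)^2\frac{h^2\xi_i^2}{(t-a_i)^2}=\Big(\frac N{N-1}\Big)^2\frac{\pi^2}{2\Lambda}.
\end{equation}
Each gap carries at most two solutions, so it is enough to bound the probability of this event for every $j$.

\emph{``Edge'' gaps: $j<L^5$ or $j>N-L^5$.} Keep in (\ref{lat}) the $n=\lfloor L/25\rfloor$ nearest singular values on the side of the gap facing the middle of the spectrum. They satisfy $a_i\ge t/2$ and $|t-a_i|\le nh$. The right-hand side of (\ref{lat}) is at most $\eps$, so the sum of their $\xi_i^2$ is at most $\frac94n^2\eps\le n/2$. This has probability at most $e^{-cL}$. The edge gaps thus contribute $O(L^5e^{-cL})=o(1)$ to $\EE\,\cN$.

\emph{``Bulk'' gaps.} Keep the $r=\lceil L^3\rceil$ nearest singular values on each side. For them $2a_i/(t+a_i)=1+O(L^{-2})$. After a shift of indices, (\ref{lat}) implies that $Y(x)\le L$ for some $x\in(0,1)$, where
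\[
Y(x)=\frac12\sum_{i=1-r}^{r}\frac{y_0^2\,\xi_i^2}{(x-i)^2}.
\]
Since $Y(x)\to\infty$ as $x\downarrow0$, the function $Y$ must then cross $[L,L+1]$. With $Z=Z(x)$ and $\QQ$ from Lemma~\ref{lem:tilt}, the probability of this is at most
\begin{equation}\label{cross}
\int_0^1\EE\big[|Y'|;\,L\le Y\le L+1\big]dx\le e^{L+1}\int_0^1Z(x)\,\EE_\QQ\big[|Y'|;\,L\le Y\le L+1\big]dx .
\end{equation}
From $\prod_{i\in\mathbb Z}(1+y_0^2/(x-i)^2)=1+\sinh^2\pi y_0/\sin^2\pi x$ and $y_0^2/r\le1$ we get
\[
Z(x)\le Ce^{-2L}\sin\pi x .
\]
Under $\QQ$ we may write, with standard normal $\zeta_i$,
\[
Y=\frac12\sum_iw_i\zeta_i^2,\qquad Y'=-\sum_i\psi(x-i)\zeta_i^2,\qquad\psi(d)=\frac{y_0^2}{d(d^2+y_0^2)},
\]
where $w_i=y_0^2/((x-i)^2+y_0^2)$. Split both sums into an inner part, $|i-\frac12|\le y_0$, and an outer part. The function $\psi$ is odd and $|\psi'(d)|\le3/d^2$. Pairing $i$ with $1-i$ therefore shows that each part of $Y'$ has mean $O(1/\sin\pi x)$. Its variance is at most $2\sum_i(x-i)^{-2}\le2\pi^2/\sin^2\pi x$.

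Each of the two index sets has $\sum w_i^2\ge cL$. For each part of $Y'$, condition on its variables and apply the first bound in (\ref{tiltup}) to the other part of $Y$. This gives
\[
\EE_\QQ\big[|Y'|;\,L\le Y\le L+1\big]\le\frac{C}{\sqrt L\,\sin\pi x}.
\]
So (\ref{cross}) is at most $CL^{-1/2}e^{-L}$, and the bulk gaps contribute at most $C\nu$.
\end{proof}

\subsection{Matrices with the Marchenko--Pastur spectrum}\label{sec:mp}

\begin{proof}[Proof of Theorem~\ref{thm:mp}]
Constants here may depend on $\mu$. The limiting density $q$ of singular values is continuous and positive on $(\sqrt\mu-1,\sqrt\mu+1)$, and vanishes like a square root at the ends.

(a) Fix a small $D>0$ and let $U=[\sqrt\mu+1-2D,\sqrt\mu+1-D]$. For large $N$ this interval lies in $[a_1,a_N]$ and contains at most $n=\lceil CD^{3/2}N\rceil$ singular values. Use (\ref{local}) with $\Lambda_U=\frac12\ln N$. It gives $\sigma_c^2\ge c\ln N/(DN)$ with probability tending to one, and $D$ is arbitrary.

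(b) Let $\alpha$ be the quantile function of $q$. It is continuous on $[0,1]$, and for $0<\rho<1/2$ it has a finite Lipschitz constant $C_\rho$ on $[\rho,1-\rho]$. For the Gaussian matrix, the empirical law of the $a_i$ converges to $q$, and $a_1,a_N$ converge to $\sqrt\mu\mp1$, in probability \cite{BS}. Hence $\max_i|a_i-\alpha(i/N)|\to0$ in probability.

Let $\tilde A$ have the singular vectors of $A$ and the singular values $\tilde a_i=\alpha(\rho+(1-2\rho)i/N)$. If $\rho=\rho_N\to0$, then $\|\tilde A-A\|_{op}\to0$ in probability. All gaps of $\tilde A$ are at most $h=C_\rho/N$. For $n=\lceil C\ln N\rceil$, with probability tending to one every sum of $n$ consecutive $\xi_i^2$ exceeds $n/2$. Keeping $n$ singular values next to a gap, we get $S\ge c\sigma^2/(nh^2)$ in all gaps. Thus $\sigma_c^2\le CC_\rho^2\ln N/N$, and it remains to let $\rho_N\to0$ slowly enough.
\end{proof}

\subsection{An arbitrary right-hand side}

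For one interval and a sum of pure double poles, the bound below follows from the planar case of the weighted polarization inequality \cite{GOP}. The function in Eq.~(\ref{sec}) also has simple-pole terms in the variable $t=\sqrt\lambda$, so we need a more general form. The residue computation is akin to the Euler--Jacobi argument of \cite{GOP}.

\begin{lemma}\label{lem:weak}
Let $\Phi$ be a real rational function, non-negative on $\mathbb R$ and $O(z^{-2})$ at infinity. Suppose that its poles $t_j$ are real, with $\Phi(z)=\beta_j^2(z-t_j)^{-2}+O(|z-t_j|^{-1})$ and $\beta_j>0$. Then the set $\{t\in\mathbb R:\Phi(t)\ge1\}$ has length at most $\pi\sum_j\beta_j$.
\end{lemma}

\begin{proof}
Let $E$ be the interior of this set, poles included. It is a finite union of bounded intervals with disjoint closures. For ${\rm Im}\,z>0$ put
\[
W(z)=\sum_j\frac{\beta_j}{z-t_j}-i-\frac1\pi\int_E\frac{dt}{z-t},\qquad T(z)=\frac{\Phi(z)-1-W(z)^2}{W(z)}.
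\]
We have ${\rm Im}\,W<0$, so $T$ is analytic in the upper half-plane.

Across $E$, the function $W$ continues meromorphically. It is real on $E$, with
\[
W'(x)=-\sum_j\frac{\beta_j}{(x-t_j)^2}-\frac1\pi\int_{\mathbb R\setminus E}\frac{dt}{(x-t)^2}<0 .
\]
The double poles of $\Phi$ and $W^2$ cancel, so $T$ is regular at each $t_j$. Thus $T$ is real on $E$, apart from at most simple poles at the finitely many zeros of $W$. The residues there are $(\Phi-1)/W'\le0$.

On $\mathbb R\setminus\overline E$ we have ${\rm Im}\,W=-1$, and so ${\rm Im}\,T=1+(\Phi-1)/|W|^2\ge0$. At the endpoints of $E$ the singularities of $T$ are logarithmic. At infinity, $W=-i+\gamma/z+O(z^{-2})$ with $\gamma=\sum_j\beta_j-|E|/\pi$, and hence $T=-2\gamma/z+O(z^{-2})$.

Integrate $T$ around a large half-disc, indented at the real singularities, and take imaginary parts:
\[
2\pi\gamma=\int_{\mathbb R\setminus E}{\rm Im}\,T\,dx-\pi\sum{\rm Res}\,T\ \ge0 .\qedhere
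\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let the landscape be trivial. Some $b_i$ is non-zero, since otherwise all right singular vectors of length $\sqrt N$ would be stationary. Omit from $S$ the terms with $b_i=0$. Then $S$ still has a pole in $[a_1^2,a_N^2]$.

Suppose that $S\le N$ somewhere in $(a_1^2,a_N^2)$. By continuity, Eq.~(\ref{sec}) has a solution $\lambda$ in that interval, and this gives a stationary point ${\bf x}$. For ${\bf y}$ on the sphere,
\[
H({\bf y})-H({\bf x})=\tfrac12({\bf y}-{\bf x})^T(A^TA-\lambda)({\bf y}-{\bf x}).
\]
The matrix is indefinite, and the chords from ${\bf x}$ span a dense set of lines. So ${\bf x}$ is neither a global minimum nor a global maximum, which contradicts $\cN=2$.

Hence $\Phi(t)=S(t^2)/N$ exceeds $1$ for $a_1<|t|<a_N$, a set of length $2\Delta$. Its poles are at $\pm a_i$, with $\beta=|b_i|/(2\sqrt N)$. If singular values coincide, their values of $\beta^2$ add, which only decreases $\sum_j\beta_j$. Lemma~\ref{lem:weak} gives $2\Delta\le\pi N^{-1/2}\sum_i|b_i|$. The first inequality in (\ref{det}) is Cauchy--Schwarz.

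For sharpness, take spacing $h=\Delta/(N-1)$ and fix $\rho\in(0,1)$. Let ${\bf b}$ lie in the range of $A$, with $b_i=3h\sqrt N$ for indices within $2\sqrt N$ of $1$ or $N$, and $b_i=2(1+\rho)h\sqrt N/\pi$ otherwise. In the first and last $\sqrt N$ gaps, the term of the upper endpoint alone gives $S\ge9N/4$. In any other gap, keep the $\lceil N^{1/4}\rceil$ nearest terms on each side and use $\sum_{i\in\mathbb Z}(x-i)^{-2}\ge\pi^2$. This gives $S\ge(1+\rho)^2(1-o(1))N$. So for large $N$ the landscape is trivial, and $\|{\bf b}\|=(1+\rho+o(1))\,2\Delta/\pi$. Now let $\rho\to0$ slowly.
\end{proof}

\subsection{Open questions}

We have found the least trivialization threshold over all full-rank matrices of a given spread. For Gaussian noise it is determined up to a bounded term in $\Lambda$, and for an arbitrary right-hand side up to a factor $1+o(1)$. Three questions are left open. (i) We do not determine the bounded term, so we do not know whether equal spacing is optimal to that precision. (ii) The stationary points given by Theorem~\ref{thm:low} may be saddles, and the same extremal problem can be posed for spurious local minima alone. (iii) With several quadratic constraints there is no scalar equation like (\ref{sec}), and a different argument would be needed.

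\end{document}
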